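\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\nV}{|\mathcal{V}|}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed sparse signal recovery\\ without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the in-network recovery of a $k$-sparse signal in $\R^n$ by sensors that hold $m$ random measurements each. Known guarantees for consensus-based methods wait for the whole network to mix, so their running time can be polynomial in the number $\nV$ of sensors. We prove that this is unnecessary. A soft thresholding iteration halves its error in the time a random walk takes to spread over about $K=(k\log(en/k)+\log\nV)/m$ sensors. This is $O(1+K^2)$ rounds on every connected network of bounded degree, even if the links change in time. On vertex-transitive graphs of bounded degree, an accelerated version is within logarithmic factors of the speed of any algorithm. The main tool is a restricted isometry theorem in which every sensor may use a different support. It holds with the optimal order of measurements, down to one per sensor.
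\end{abstract}

\begin{IEEEkeywords}
Distributed compressed sensing, consensus algorithms, iterative thresholding, restricted isometry property, random walks.
\end{IEEEkeywords}

\section{Introduction}
A $k$-sparse vector in $\R^n$ can be reconstructed stably from about $k\log(en/k)$ random linear measurements \cite{crt}. In a sensor network with no fusion center, each sensor holds only $m$ of these measurements, possibly a single one, and must reconstruct the signal by talking to its neighbors \cite{mateos}. Ravazzi, Fosson and Magli \cite{rfm,rfm2} proposed a very light method for this task, the distributed iterative soft thresholding algorithm (DISTA). It stores two vectors per sensor, has fixed parameters, and needs no knowledge of the topology. They proved its convergence on regular graphs, and observed on complete graphs that success is decided by the total number of measurements.

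Later work showed, for related iterations, that the total number is indeed what matters on any connected graph \cite{ji,maros,dgd2}. In these results, however, the number of rounds is governed by the spectral gap of the network, and it grows polynomially with the number of sensors on rings and grids. This does not reflect where the information is. Any fixed group of about $k\log(en/k)/m$ sensors already determines the signal, and one would not expect distant sensors to slow it down.

The obstacle to a local theory is the following. Before the network has mixed, different sensors hold estimates with different supports, and these depend on the sensing matrices. The error of the network then has of order $k\nV$ nonzero entries, against only $m\nV$ measurements. The restricted isometry property (RIP) fails for each sensor's matrix, and the RIP of the pooled matrix controls only errors that are common to all sensors.

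In this work, we remove this obstacle. We prove an RIP for collections of sparse vectors, one per sensor and with unrelated supports, that have been averaged over neighborhoods. If each average is spread over $N$ sensors, the property holds as soon as
\begin{equation}\label{law}
mN\ \ge\ C\big(k\log(en/k)+\log\nV\big),
\end{equation}
however the neighborhoods overlap. Neither term on the right can be dropped. The law observed in \cite{rfm} thus has a local form, with the size of a neighborhood in place of the size of the network.

To exploit it, we move the gradient step of DISTA between its two averaging steps. The resulting algorithm recovers every $k$-sparse signal from any initial state, at a rate that does not involve the spectral gap. The influence of a sensor's noise on the other sensors decays exponentially with distance. We also give a version that needs no round counter, and an accelerated version that is nearly optimal among all algorithms on vertex-transitive graphs.

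\section{Problem formulation}
\subsection{Notation}
For $z\in\R^n$, we write $\|z\|_{(s)}$ for the Euclidean norm of its $s$ largest entries in magnitude. This is the maximum of $\ip{h}{z}$ over $s$-sparse unit vectors $h$. Logarithms are natural.

The network is an undirected graph $\G=(\V,\mathcal E)$. A \emph{field} $U=(u_v)_{v\in\V}$ assigns a vector to each sensor. It is \emph{$s$-sparse} if every $u_v$ is, with no relation between the supports. A single vector is identified with a constant field. For positive weights $\phi=(\phi_v)$ we set
\[
\|U\|_F^2=\sum_v\|u_v\|_2^2,\qquad \|U\|_\phi^2=\sum_v\phi_v^2\|u_v\|_2^2 .
\]
A matrix $Q\in\R^{\V\times\V}$ acts on fields by $(QU)_w=\sum_vQ_{wv}u_v$. A \emph{kernel} is a nonnegative matrix whose row and column sums are at most one. Kernels do not increase $\|\cdot\|_F$.

\subsection{Model and assumptions}
Sensor $v$ knows $A_v\in\R^{m\times n}$ and
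\[
y_v=A_vx_0+\xi_v ,
\]
where $x_0$ is $k$-sparse and $\xi=(\xi_v)$ is noise. The measurements are taken once. In a \emph{round}, the sensors replace a field $U$ by $PU$.

\begin{ass}\label{assA}
The rows $g$ of the matrices $\sqrt m A_v$ are independent and centered, have identity covariance, and satisfy $\E\exp(\ip{g}{h}^2/\psi^2)\le2$ for all unit vectors $h$.
\end{ass}
\begin{ass}\label{assP}
$P$ is doubly stochastic, its off-diagonal entries vanish outside $\mathcal E$, and it does not depend on the matrices $A_v$.
\end{ass}

Assumption \ref{assA} covers Gaussian and random sign matrices. The letters $c,C$ denote positive constants that depend only on $\psi$. We do not require $P$ to be symmetric. We call $P$ \emph{$a$-connected} if $P_{vv}\ge1/2$ for all $v$ and the pairs with $\max\{P_{vw},P_{wv}\}\ge a$ form a connected graph. Lazy Metropolis weights on a connected graph of maximum degree $d$ have this property with $a=1/(2d)$.

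We fix $s=\min\{3k,n\}$ and any number $L$ with
\begin{equation}\label{L}
L\ge s\log(en/s)+\log\nV,\qquad\text{and set}\quad K=L/m .
\end{equation}
Our statements will fail with probability at most $e^{-L}$. The network enters through
\[
p_t=\max_{v,w}\,(P^t)_{vw}.
\]
Thus $1/p_t$ measures the number of sensors over which a random walk has spread after $t$ steps.

\subsection{Iterative soft thresholding}
Let $\eta_\alpha(z)=\mathrm{sgn}(z)\max\{|z|-\alpha,0\}$, entry by entry. An iteration of DISTA \cite{rfm} computes $\overline X=PX$ and then
\[
x_v\leftarrow\eta_\alpha\big[(1-q)(P\overline X)_v+q\big(x_v+\tau_vA_v^\T(y_v-A_vx_v)\big)\big].
\]
A fixed threshold biases the estimate, so we use the familiar device of taking an order statistic instead. Define $\eta(z)=\eta_{\alpha(z)}(z)$, where $\alpha(z)$ is the $(2k+1)$-th largest magnitude in $z$, or zero if $n\le2k$. The vector $\eta(z)$ is $2k$-sparse. On fields, $\eta$ acts at each sensor separately.

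\section{Proposed local soft thresholding algorithm}
\subsection{LDISTA description}
Local DISTA (LDISTA) is given in Algorithm \ref{alg}. Its only parameters are $k$ and an integer $t\ge1$. Besides its data and a counter modulo $2t$, a sensor keeps one vector and a buffer for the incoming average.

\begin{algorithm}
\caption{LDISTA}\label{alg}
\begin{algorithmic}
\STATE Start from any field $Z(0)$. For $j=0,1,2,\dots$
\STATE 1) threshold: $X(j)=\eta(Z(j))$;
\STATE 2) average for $t$ rounds: $\overline X=P^tX(j)$;
\STATE 3) descend: $\widetilde x_v=\overline x_v+A_v^\T(y_v-A_v\overline x_v)$;
\STATE 4) average for $t$ rounds: $Z(j+1)=P^t\widetilde X$.
\end{algorithmic}
\end{algorithm}

For $t=1$ the communication pattern is that of DISTA. The gradient, however, is evaluated at the averaged estimate, and it is averaged again before thresholding. The stepsize is one, as in a centralized method, although $\|A_v\|_2^2$ is of order $n/m$.

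The counter can be removed by using a temperature $q\in(0,1)$, as DISTA does. With $X(j)=\eta(Z(j))$, the \emph{stationary} version performs in every round
\begin{equation}\label{stat}
\begin{split}
\overline X(j+1)&=(1-q)P\overline X(j)+qX(j),\\
Z(j+1)&=(1-q)PZ(j)+q\widetilde X(j+1),
\end{split}
\end{equation}
where $\widetilde X(j+1)$ is obtained from $\overline X(j+1)$ by step 3. Each sensor stores and broadcasts two vectors.

\subsection{Discussion and comparison with related work}
\subsubsection{Methods analyzed through the spectral gap}
Let $\rho=\|P-\mathbf 1\mathbf 1^\T/\nV\|_2$. Ji et al.\ \cite{ji} study a penalized Lasso close to the one minimized by DISTA. For well-conditioned designs, their method needs $O(n\nV\log\nV/(1-\rho))$ rounds to halve the error. Gradient tracking lowers this to $O(\log\nV/(1-\rho))$ \cite{maros}, and Chebyshev acceleration replaces the gap by its square root. The method DGD$^2$ \cite{dgd2} has a comparable cost. It mixes both iterates and gradients, so double mixing is not new here. What is new is that the mixing need not be global. These works reach the statistical accuracy of the whole network and allow correlated designs, which we do not treat.

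\subsubsection{Methods based on routing}
Patterson, Eldar and Keidar \cite{pek} run iterative hard thresholding \cite{bd} over a spanning tree, and use approximate global consensus when the links vary. On a fixed graph with node identifiers, one could also form small clusters and run a tree method in each. This would avoid the spectral gap, but it needs a setup phase and stable links. LDISTA needs neither.

\subsubsection{Local analyses and block diagonal matrices}
Local spectral quantities are known to describe gossip averaging \cite{bbg} and decentralized stochastic gradient descent \cite{vhj} better than the gap does. Our $1/p_t$ resembles the effective number of neighbors of \cite{vhj}. In that work each step draws fresh samples, whereas here the iterates depend on matrices that are reused forever. The RIP of random block diagonal matrices is proved in \cite{eyrw} when the total number of rows exceeds the total sparsity by logarithmic factors. For sparse fields this would require $m>k$.

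\section{Main results}
\subsection{Theoretical results}
Assumptions \ref{assA} and \ref{assP} are in force throughout, and all proofs are in the Appendix. Let $D_w=A_w^\T A_w-I$. For kernels $Q,Q'$, the \emph{network isometry constant} is
\begin{equation}\label{delta}
\delta(Q,Q')=\sup_{U,U'}\ \sum_{w\in\V}\ip{(QU)_w}{D_w(Q'U')_w},
\end{equation}
where $U,U'$ range over the $s$-sparse fields of unit Frobenius norm. In particular, every $s$-sparse field satisfies
\begin{equation}\label{rip}
\Big|\sum_w\|A_w(QU)_w\|_2^2-\|QU\|_F^2\Big|\le\delta(Q,Q)\|U\|_F^2 .
\end{equation}
For $Q=\mathbf 1\mathbf 1^\T/\nV$ and constant $U$, this is the usual RIP of the pooled matrix. The first theorem holds for any $1\le s\le n$ and $L$ as in \eqref{L}.

\begin{theorem}[Network restricted isometry]\label{thm:rip}
Let $Q,Q'$ be kernels with entries at most $\mu,\mu'\in[1/\nV,1]$, respectively. Put $\kappa=\sqrt{K\mu}$ and $\kappa'=\sqrt{K\mu'}$. Then
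\begin{equation}\label{moment}
\big(\E\,\delta(Q,Q')^L\big)^{1/L}\le C(\kappa+\kappa'+\kappa\kappa').
\end{equation}
Conversely, if the matrices are Gaussian and $\sum_vQ_{wv}^2\ge\pi$ for every $w$, then
\[
\E\,\delta(Q,Q)\ge c\,\pi\,\frac{s\log(en/s)+\log\nV}{m}-1 .
\]
\end{theorem}

By Markov's inequality, $\delta(Q,Q')$ exceeds $e^3$ times the bound \eqref{moment} with probability at most $e^{-3L}$. For uniform averaging over $N$ sensors, $\mu=\pi=1/N$, so \eqref{law} is necessary as well as sufficient, up to the constant.

Call positive weights $\phi$ \emph{admissible} if $\phi_v\le2^{1/t}\phi_w$ whenever $v$ and $w$ are adjacent. Constant weights are admissible.

\begin{theorem}[Local recovery]\label{thm:rec}
Suppose $m/p_t\ge CL$, and fix admissible weights $\phi$. With probability at least $1-e^{-L}$, LDISTA satisfies
\begin{equation}\label{main}
\|X(j)-x_0\|_\phi\le2^{-j}\|X(0)-x_0\|_\phi+13\,\|\xi\|_\phi
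\end{equation}
simultaneously for all $k$-sparse $x_0$, all $\xi$, all $Z(0)$ and all $j$. For a given noise that is independent of the matrices, the factor $13$ can be replaced by $C\sqrt{Kp_t}$.

If $P$ changes from round to round, independently of the data, let $p_t$ bound the entries of every product of $t$ consecutive matrices. Then the same conclusions hold for $j\le J$ with probability at least $1-Je^{-L}$.
\end{theorem}

Without noise, the sensors reach consensus on $x_0$ exactly. With noise, the choice $\phi_w=2^{-\mathrm{dist}(v,w)/t}$ gives, on a fixed connected graph,
\[
\limsup_{j\to\infty}\|x_v(j)-x_0\|_2^2\le169\sum_w4^{-\mathrm{dist}(v,w)/t}\|\xi_w\|_2^2 .
\]
Since $\xi$ is arbitrary, this also covers distant sensors whose measurements are corrupted or come from another signal.

\begin{corollary}[Every connected network]\label{cor}
Suppose $m\nV\ge CL$ and the matrix used in each round is $a$-connected. Then Theorem \ref{thm:rec} applies with $t=\lceil CK^2/a\rceil$.
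\end{corollary}

For symmetric $P$, the \emph{accelerated} version of LDISTA replaces $P^t$ by a polynomial in $P$ of lower degree, defined in the Appendix. It needs a constant number of extra vectors. The next theorem says that it gives every sensor the accuracy of a fusion center for its ball of radius $r$, in little more than $r$ rounds per iteration.

\begin{theorem}[Near optimality]\label{thm:opt}
Let $\G$ be connected and vertex-transitive of degree $d$, and let $P$ be its lazy simple random walk. Let $b$ be the number of sensors in a ball of radius $r\ge1$.

(i) Suppose $mb\ge CL$ and $\xi$ is independent of the matrices. With $O(r\sqrt d\log(n+b))$ rounds per iteration, and with probability at least $1-e^{-L}$, accelerated LDISTA satisfies
\[
\|X(j)-x_0\|_F\le2^{-j}\|X(0)-x_0\|_F+C\sqrt{\frac{L}{mb}}\,\|\xi\|_F
\]
for all $k$-sparse $x_0$, all $Z(0)$ and all $j$.

(ii) Let the noise entries be independent $\mathsf N(0,\sigma^2/m)$. For any algorithm with $r$ communication rounds, whatever its messages and memory, the estimate $\widehat x_v$ of sensor $v$ satisfies
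\[
\E\|\widehat x_v-x_0\|_2^2\ge c\min\Big\{1,\ \frac{\sigma^2k\log(en/k)}{mb}\Big\}
\]
for some $k$-sparse $x_0$ with $\|x_0\|_2\le1$.
\end{theorem}

For this noise, $\E\|\xi\|_F^2=\sigma^2\nV$. The two noise terms therefore agree up to a constant whenever $\log\nV\le k\log(en/k)$ and $L$ is minimal. Part (ii) is the standard minimax bound (see, e.g., \cite{cd}) applied to a ball.

Finally, locality does not depend on the round counter.

\begin{theorem}[Stationary version]\label{thm:stat}
Let $P$ be fixed, and suppose
\begin{equation}\label{qcond}
\sqrt K\,\sum_{u\ge0}qe^{-qu/2}\sqrt{p_u}\le c .
\end{equation}
With probability at least $1-e^{-L}$, the iteration \eqref{stat} satisfies
\[
\|X(j)-x_0\|_F\le6Me^{-qj/2}+C\|\xi\|_F
\]
for all $k$-sparse $x_0$, all $\xi$, all initial states and all $j$, where
\[
M=\|Z(0)-x_0\|_F+\max_w\|D_w\|_2\,\|\overline X(0)-x_0\|_F .
\]
If $P$ is $a$-connected and $m\nV\ge CL$, then \eqref{qcond} holds with $q=c'a\min\{1,K^{-2}\}$, for a constant $c'>0$.
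\end{theorem}

\subsection{Examples}
Table \ref{tab} compares the orders of the number of rounds needed to halve the error, without acceleration, for $2\le K\le c\nV$. The ring and the torus use lazy weights, and their entries follow from Lemma \ref{lem:spread}.

\begin{table}[ht]
\caption{Rounds needed to halve the error}\label{tab}
\centering
\begin{tabular}{l|c|c}
Network & Bound of \cite{maros} & LDISTA\\ \hline
Ring & $\nV^2\log\nV$ & $K^2$\\
Two-dimensional torus & $\nV\log\nV$ & $K\log K$\\
$d$-regular, $md\ge CL$ & $\log\nV/(1-\rho)$ & $1$\\
Any connected graph & $\log\nV/(1-\rho)$ & $\log K/(1-\rho)$
\end{tabular}
\end{table}

The third row is the setting of \cite{rfm}, with uniform weights $1/d$. If one neighborhood holds enough measurements, then $t=1$ suffices, however small the gap is.

The last row uses $p_t\le1/\nV+\rho^t$. The same inequality shows that $t=\lceil\log\nV/(1-\rho)\rceil$ gives $p_t\le2/\nV$. With independent noise, Theorem \ref{thm:rec} then yields a squared error per sensor of order $\sigma^2L/(m\nV)$. The known centralized accuracy is thus one end of a range of guarantees indexed by $t$.

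\section{Concluding remarks}
We have shown that sparse recovery by consensus is a local task. Its speed is set by the time a random walk takes to spread over a group of sensors that can decode, and the size of the network enters only through a logarithm. The upper bound in Theorem \ref{thm:rip} uses sparsity only through the size of a net, so it also applies to models such as group sparsity and low rank.

The constants have not been optimized, and we report no simulations. Our results concern LDISTA and not the original DISTA. We do not know whether the same rates hold when the averaging before the gradient step is omitted.

\appendices
\section{Proof of Theorem \ref{thm:rip}}
A direct union bound fails, because there are $\binom ns^{\nV}$ choices of supports and only $m\nV$ measurements. Instead, we write the form in \eqref{delta} as an average of forms on random multigraphs, in which the sensors are the \emph{edges} and only a small fraction of the vectors $u_v$ appear as vertices. On such a graph, the many edges pay for the few supports. The sampling is in the spirit of Maurey's empirical method and of correlated rounding \cite{kt}. The passage from vertex subsets to general vectors is inspired by \cite{fks,bl}.

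Let $\Net$ be the union of $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. We can take $|\Net|\le\binom ns5^s\le e^{3L}$. Every $s$-sparse vector of norm at most one lies in $2\,\mathrm{conv}\,\Net$.

\begin{lemma}\label{lem:mgf}
There is $c_0>0$ such that, for all $\eps,\theta>0$ and all unit vectors $h,h'$, the variable
\[
S=\theta\ip{h}{D_wh'}-\eps\theta^2\big(\|A_wh\|_2^2+1\big)
\]
satisfies $\E\exp(c_0\eps mS)\le1$.
\end{lemma}
\begin{proof}
For a row $g$ of $\sqrt mA_w$, let $Y=\ip gh$ and $Y'=\ip g{h'}$. Put $x=c_0\eps\theta$. Then $c_0\eps mS$ is a sum of $m$ independent terms of the form
\[
F=x(YY'-\E YY')-x^2(Y^2+1)/c_0 .
\]
The variable $YY'-\E YY'$ is centered and subexponential. Hence there are constants $c_1,C_1$ such that $\E e^{x(YY'-\E YY')}\le e^{C_1x^2}$ for $0\le x\le c_1$ \cite[Sec.~2.7]{ver}. In this range, $\E e^F\le1$ if $c_0\le1/C_1$.

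For $x>c_1$, use $xYY'-x^2Y^2/c_0\le c_0Y'^2/4$ and $|\E YY'|\le1$. If $c_0\le4/\psi^2$, these give $\E e^F\le2\exp(x-x^2/c_0)$. This is at most one for all $x>c_1$ when $c_0$ is small enough.
\end{proof}

It matters that $c_0$ does not depend on $\theta$. This allows us to handle vectors of very different norms without losing a logarithm.

\begin{lemma}\label{lem:graph}
Fix $\eps\in(0,1]$ and a multigraph with at most $2\nV$ vertices, no loops and no isolated vertices, whose edges are labeled by distinct sensors. Let $d_i$ be the degree of vertex $i$, and put $\omega_i=\eps d_i+K/\eps$. With probability at least $1-e^{-L}$, all families $(u_i)$ of $s$-sparse vectors satisfy
\begin{equation}\label{graph}
\sum_{\text{edges }w=\{i,i'\}}\ip{u_i}{D_wu_{i'}}\le C\sum_i\omega_i\|u_i\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Discretization.} Let $\mathcal R=\{2^{-l}:0\le l\le\lceil\log_2\nV\rceil\}$. Call a family \emph{discrete} if $u_i=r_ih_i$ with $r_i\in\mathcal R$ and $h_i\in\Net$.

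Given any nonzero family, scale it so that $\max_i\|u_i\|_2=1$. Round each norm up to the nearest $r_i\in\mathcal R$, so that $r_i\le\max\{2\|u_i\|_2,1/\nV\}$. Since $1\le d_i\le\nV$, the numbers $\omega_i$ differ by a factor of at most $\nV$. Therefore
\[
\sum_i\omega_ir_i^2\le6\sum_i\omega_i\|u_i\|_2^2 .
\]
The left side of \eqref{graph} is affine in each $u_i$, and $u_i\in2r_i\,\mathrm{conv}\,\Net$. It is thus at most four times its value at some discrete family with norms $r_i$. It suffices to treat discrete families.

\emph{Two events.} Suppose discrete vectors are given at both ends of an edge $w$. Name the ends $i,i'$ so that $r_i\ge r_{i'}$, breaking ties by a fixed order. Let $S_w$ be the variable of Lemma \ref{lem:mgf} with $h=h_i$, $h'=h_{i'}$ and $\theta=r_i/r_{i'}$. Then
\begin{equation}\label{edge}
\ip{u_i}{D_wu_{i'}}=r_{i'}^2S_w+\eps r_i^2\big(\|A_wh_i\|_2^2+1\big).
\end{equation}
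For a vertex set $I$, write $w\subset I$ if both ends of $w$ are in $I$. The first event is that
\begin{equation}\label{ev1}
\sum_{w\subset I}S_w\le\frac{10K}{c_0\eps}\,|I|
\end{equation}
for every $I$ and every discrete family on $I$. For $|I|=l$ there are at most $(4\nV^2e^{3L})^l\le e^{7Ll}$ choices. By Lemma \ref{lem:mgf} and the independence of the edges, each choice violates \eqref{ev1} with probability at most $e^{-10Ll}$. Summing over $l\ge1$, the event fails with probability at most $e^{-L}/2$.

The second event is that
\begin{equation}\label{ev2}
\sum_{w\ni i}\|A_wh\|_2^2\le\psi^2(d_i+7K)
\end{equation}
for all vertices $i$ and all $h\in\Net$. Since $\E\exp(m\|A_wh\|_2^2/\psi^2)\le2^m$, each pair $(i,h)$ violates \eqref{ev2} with probability at most $e^{-7L}$. There are at most $2e^{4L}$ pairs, so this event also fails with probability at most $e^{-L}/2$.

\emph{Level sets.} Assume both events, and take a discrete family. Let $I_\lambda=\{i:r_i^2>\lambda\}$. An edge lies in $I_\lambda$ exactly when $\lambda<r_{i'}^2$. By \eqref{ev1},
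\[
\sum_wr_{i'}^2S_w=\int_0^\infty\sum_{w\subset I_\lambda}S_w\,d\lambda\le\frac{10K}{c_0\eps}\sum_ir_i^2 .
\]
By \eqref{ev2}, the last terms in \eqref{edge} sum to at most $C\eps\sum_i(d_i+K)r_i^2$. As $\eps\le1$, this proves \eqref{graph}.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $Q$ be a kernel with entries at most $\mu\le1$. There is a random map $f:\V\to\V\cup\{*\}$ such that, for all $v,w\in\V$,
\[
\Prob(f(w)=v)=Q_{wv}/4,\qquad\Prob(v\in f(\V))\le\mu .
\]
\end{lemma}
\begin{proof}
Mark each $v$ independently with probability $\mu/2$. Then let each $w$ pick each marked $v$ independently with probability $Q_{wv}/\mu$. For fixed $w$, the events ``$w$ picks $v$'' are independent and have probabilities $Q_{wv}/2$. So $v$ is the only pick of $w$ with probability $\chi_{wv}Q_{wv}/2$, where
\[
\chi_{wv}=\prod_{v'\ne v}(1-Q_{wv'}/2)\ge1/2 .
\]
In that case, set $f(w)=v$ with probability $1/(2\chi_{wv})$. In all remaining cases, set $f(w)=*$. Only marked sensors can be in the image of $f$.
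\end{proof}

\textbf{Proof of Theorem \ref{thm:rip}.}
Assume $\kappa\ge\kappa'$, and put $\eps=\min\{1,\kappa\}$. Draw $f$ and $f'$ from Lemma \ref{lem:sample} for $Q$ and $Q'$, independently of each other and of the matrices. Write $\E_f$ for the expectation over both. With $u_*=u'_*=0$, we have $(QU)_w=4\,\E_fu_{f(w)}$. The form in \eqref{delta} is therefore
\[
B(U,U')=16\,\E_f\sum_w\ip{u_{f(w)}}{D_wu'_{f'(w)}} .
\]
Take two disjoint copies of $\V$. For each $w$ with $f(w),f'(w)\ne*$, join $f(w)$ in the first copy to $f'(w)$ in the second by an edge labeled $w$. Delete the isolated vertices. The sum above is the left side of \eqref{graph} for this multigraph.

Let $\Lambda\ge0$ be the smallest constant for which \eqref{graph} holds on it. Lemma \ref{lem:graph}, applied with $xL$ in place of $L$, gives $\Prob(\Lambda>Cx\mid f,f')\le e^{-xL}$ for $x\ge1$. Integrating, we get $\E\Lambda^L\le2C^L$.

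Let $\Omega$ be the sum on the right of \eqref{graph}, evaluated at $(U,U')$, and put
\[
\overline\Omega=(\eps+\kappa^2/\eps)\|U\|_F^2+(\eps+\kappa'^2/\eps)\|U'\|_F^2 .
\]
A vertex $v$ of the first copy has expected degree at most $\sum_wQ_{wv}\le1$, and it is present with probability at most $\mu$. The same holds for the second copy with $\mu'$. Hence $\E_f\Omega\le\overline\Omega$. Also $\Omega\le\nV\,\overline\Omega$ always, since $\mu,\mu'\ge1/\nV$. By H\"older's inequality and $\nV^{1/L}\le e$,
\begin{align*}
B(U,U')&\le16\,\E_f[\Lambda\Omega]\\
&\le16\,(\E_f\Lambda^L)^{1/L}(\sup\Omega)^{1/L}(\E_f\Omega)^{1-1/L}\\
&\le16e\,(\E_f\Lambda^L)^{1/L}\,\overline\Omega .
\end{align*}
This holds for all $s$-sparse $U,U'$ and every realization of the matrices. Replace $(U,U')$ by $(\lambda U,U'/\lambda)$ and optimize over $\lambda>0$ to get
\[
\delta(Q,Q')\le32e\,(\E_f\Lambda^L)^{1/L}\sqrt{(\eps+\kappa^2/\eps)(\eps+\kappa'^2/\eps)} .
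\]
The square root is at most $2\kappa(1+\kappa')$. Taking $L$-th moments proves \eqref{moment}.

For the converse, fix $w$ and an $s$-sparse unit vector $h$. Let $u_v=Q_{wv}h$ and $\pi_w=\sum_vQ_{wv}^2$. Then $\|U\|_F^2=\pi_w$ and $(QU)_w=\pi_wh$. So \eqref{rip} gives $\delta(Q,Q)\ge\pi\|A_wh\|_2^2-1$. If $g_w$ is the first row of $\sqrt mA_w$, it follows that
\[
\delta(Q,Q)\ge\frac\pi m\max_w\|g_w\|_{(s)}^2-1 .
\]
The largest of $l$ independent squared standard Gaussians has mean at least $c\log(2l)$. Splitting the coordinates into $s$ blocks shows that the maximum above has mean at least $cs\log(en/s)$. Varying $w$ shows that its mean is also at least $c\log\nV$. \qed

\section{Proofs of Theorem \ref{thm:rec} and Corollary \ref{cor}}
We write $DU$ for the field $(D_wu_w)$, $A^\T\xi$ for the field $(A_w^\T\xi_w)$, and $E(j)=X(j)-x_0$.

\begin{lemma}\label{lem:thr}
If $x_0$ is $k$-sparse, then $\eta(z)-x_0$ is $s$-sparse and $\|\eta(z)-x_0\|_2\le3\|z-x_0\|_{(s)}$.
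\end{lemma}
\begin{proof}
The supports of $\eta(z)$ and $x_0$ have a union of size at most $s$. Thresholding moves each entry by at most $\alpha=\alpha(z)$. Hence $\|\eta(z)-x_0\|_2\le\|z-x_0\|_{(s)}+\sqrt{3k}\,\alpha$. If $\alpha>0$, at least $k$ entries of $z$ outside the support of $x_0$ have magnitude at least $\alpha$. So $\sqrt k\,\alpha\le\|z-x_0\|_{(s)}$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $W\in\R^{\V\times\V}$ be fixed, and let $\xi$ be independent of the matrices. With probability at least $1-e^{-3L}$, for all $v$,
\[
\|(WA^\T\xi)_v\|_{(s)}^2\le CK\sum_wW_{vw}^2\|\xi_w\|_2^2 .
\]
\end{lemma}
\begin{proof}
Condition on $\xi$. For $h\in\Net$, the variable $\sum_wW_{vw}\ip{A_wh}{\xi_w}$ is a sum of independent centered subgaussians, with total variance proxy $Cm^{-1}\sum_wW_{vw}^2\|\xi_w\|_2^2$. Take a union bound over the at most $e^{4L}$ pairs $(v,h)$, and use $\|z\|_{(s)}\le2\max_{h\in\Net}\ip hz$.
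\end{proof}

\textbf{Proof of Theorem \ref{thm:rec}.}
Let $Q_1$ and $Q_2$ be the averaging matrices of steps 2 and 4. Both equal $P^t$ when $P$ is fixed. They preserve constant fields, so
\begin{equation}\label{rec}
Z(j+1)-x_0=Q_2\big[A^\T\xi-DQ_1E(j)\big].
\end{equation}
We conjugate by the weights, as in the method of Combes and Thomas \cite{ct}. Define
\[
Q_{wv}=\frac{\phi_v}{2\phi_w}(Q_2)_{vw},\qquad Q'_{wv}=\frac{\phi_w}{2\phi_v}(Q_1)_{wv}.
\]
Nonzero entries join sensors at distance at most $t$, whose weights differ by a factor of at most two. So $Q$ and $Q'$ are kernels with entries at most $p_t$. By Theorem \ref{thm:rip}, with probability at least $1-2e^{-3L}$, both $\delta(Q,Q')$ and $\delta(Q,Q)$ are at most $1/24$.

Let $U$ be an $s$-sparse field with $\|U\|_F=1$, and put $u'_v=\phi_ve_v(j)$. The field $U'$ is $s$-sparse by Lemma \ref{lem:thr}. From \eqref{rec},
\begin{align*}
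\sum_v\phi_v\ip{u_v}{z_v(j+1)-x_0}
&=2\sum_w\ip{A_w(QU)_w}{\phi_w\xi_w}\\
&\quad-4\sum_w\ip{(QU)_w}{D_w(Q'U')_w}.
\end{align*}
By \eqref{delta} and \eqref{rip}, this is at most $2\sqrt{25/24}\,\|\xi\|_\phi+\|E(j)\|_\phi/6$. The supremum of the left side over $U$ is $(\sum_v\phi_v^2\|z_v(j+1)-x_0\|_{(s)}^2)^{1/2}$. Lemma \ref{lem:thr} now gives
\[
\|E(j+1)\|_\phi\le\tfrac12\|E(j)\|_\phi+\tfrac{13}2\|\xi\|_\phi ,
\]
and \eqref{main} follows.

For independent noise, bound the term $Q_2A^\T\xi$ by Lemma \ref{lem:noise} instead, and use $\sum_v\phi_v^2(Q_2)_{vw}^2\le4p_t\phi_w^2$. The total failure probability is at most $3e^{-3L}\le e^{-L}$. If $P$ varies, take a union bound over the first $J$ iterations. \qed

The next lemma is Nash's classical argument, in the form developed in \cite{csc,dsc}. We include the short proof.

\begin{lemma}\label{lem:spread}
(i) A product of $t\ge1$ doubly stochastic $a$-connected matrices has entries at most $\max\{4/\nV,\,5/\sqrt{at}\}$.

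(ii) In the setting of Theorem \ref{thm:opt}, $p_t\le4/b$ for $t\ge Cdr^2\log b$.
\end{lemma}
\begin{proof}
Let $f$ be a probability vector, and put $h=\|f\|_2^2$. Let $\mathcal D(f)$ be the sum of $(f_v-f_w)^2$ over the edges of the connected graph in the definition of $a$-connectedness. Since $P$ is doubly stochastic, $\|f\|_2^2-\|Pf\|_2^2$ is the sum over $v$ of the variance of $f$ under row $v$. Hence
\begin{equation}\label{drop}
h-\|Pf\|_2^2\ge\sum_{v\ne w}P_{vv}P_{vw}(f_v-f_w)^2\ge\frac a2\,\mathcal D(f).
\end{equation}

(i) Suppose $h\ge4/\nV$. We have $\max f\ge h$, while the set $\{f>h/2\}$ has at most $2/h<\nV$ elements. So $f$ drops by at least $h/2$ along some path of at most $2/h$ edges, and $\mathcal D(f)\ge h^3/8$. By \eqref{drop}, each step increases $h^{-2}$ by at least $a/8$. Since $h$ never increases, after $u$ steps $h\le\max\{4/\nV,\sqrt{8/(au)}\}$.

The same holds for the transposed matrices. For $t\ge2$, split the product into two parts of at least $t/3$ factors each. An entry is the inner product of a row of one part and a column of the other, so the Cauchy--Schwarz inequality proves the claim. For $t=1$ the claim is trivial.

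(ii) Let $f^r_v$ be the average of $f$ over the ball of radius $r$ around $v$. Then $f^r$ is a probability vector with entries at most $1/b$, so $\|f^r\|_2^2\le1/b$.

From each $v$, follow a uniformly chosen shortest path to a uniform point of its ball. These paths have at most $r\nV$ steps in total. By transitivity, the expected number of steps leaving any given sensor is at most $r$. So each edge is used at most $2r$ times in expectation. Jensen's inequality and the Cauchy--Schwarz inequality give $\|f-f^r\|_2^2\le2r^2\mathcal D(f)$.

While $h\ge4/b$, the left side is at least $h/4$. By \eqref{drop} with $a=1/(2d)$, each step then multiplies $h$ by at most $1-1/(32dr^2)$. Conclude by splitting the product as in (i).
\end{proof}

\textbf{Proof of Corollary \ref{cor}.}
By Lemma \ref{lem:spread}(i), $Kp_t\le\max\{4K/\nV,\,5K/\sqrt{at}\}$. This is below the constant required by Theorem \ref{thm:rec} when $C$ is large enough. \qed

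\section{Proofs of Theorems \ref{thm:opt} and \ref{thm:stat}}
\textbf{Proof of Theorem \ref{thm:opt}.}
(i) Take $t=\lceil Cdr^2\log b\rceil$, so that $p_t\le4/b$. Let $T_l$ be the Chebyshev polynomials, and let $Y$ be the absolute value of a sum of $t$ independent random signs. Carne's identity \cite{carne} is $\lambda^t=\E\,T_Y(\lambda)$; it follows by setting $\lambda=\cos\theta$.

For $\gamma\in(0,1)$, let $\ell=\lceil\sqrt{2t\log(4/\gamma)}\rceil$, and define
\[
W=\E\,[\,T_Y(P)\mid Y\le\ell\,].
\]
Accelerated LDISTA uses $W$ in place of $P^t$. The three-term Chebyshev recurrence applies $W$ in $\ell$ rounds. We have $W\mathbf 1=\mathbf 1$ and $\|W\|_2\le1$. By Hoeffding's inequality,
\[
\|W-P^t\|_2\le2\,\Prob(Y>\ell)\le\gamma .
\]

With probability at least $1-e^{-3L}$, the norm bound for subgaussian matrices \cite[Thm.~4.6.1]{ver} gives
\[
\max_w\|D_w\|_2\le C\big(1+(n+L)/m\big)\le C'(n+b).
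\]
Choose $\gamma=c/(n+b)$, so that $\ell=O(r\sqrt d\log(n+b))$. The maps $WDW$ and $P^tDP^t$ on fields then differ in operator norm by at most $2\gamma\max_w\|D_w\|_2\le1/8$. With probability at least $1-e^{-3L}$, we also have $\delta(P^t,P^t)\le1/24$.

Each column of $W$ has Euclidean norm at most $\sqrt{p_t}+\gamma\le3/\sqrt b$. Apply \eqref{rec} with $Q_1=Q_2=W$, together with Lemmas \ref{lem:thr} and \ref{lem:noise}. With probability at least $1-3e^{-3L}$,
\[
\|E(j+1)\|_F\le3\big(\tfrac1{24}+\tfrac18\big)\|E(j)\|_F+C\sqrt{K/b}\,\|\xi\|_F .
\]
The contraction factor is $1/2$, which proves (i).

(ii) Put $l=\lfloor n/k\rfloor$, $H=k\log(en/k)$ and $\theta^2=\min\{1,\sigma^2H/(3mb)\}$. Take $k$ disjoint blocks of $l$ coordinates. Let $x_0$ have one entry $\pm\theta/\sqrt k$ in each block, with independent uniform positions and signs.

After $r$ rounds, $\widehat x_v$ depends on $x_0$ only through the $mb$ measurements in the ball around $v$. Each has mean signal power $\theta^2/m$ and noise variance $\sigma^2/m$. Given the matrices, their mutual information with $x_0$ is at most $mb\theta^2/(2\sigma^2)\le H/6$.

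Suppose that $\E\|\widehat x_v-x_0\|_2^2\le\theta^2/100$ under this prior. Round each block of $\widehat x_v$ to the nearest of its $2l$ possible values. A wrong block contributes at least $\theta^2/(2k)$ to the squared error, so the average block error probability is at most $1/50$. By Fano's inequality, the mutual information is at least
\[
k\big(0.98\log(2l)-0.1\big)\ge\tfrac k2\log(2l)\ge H/5 .
\]
This is a contradiction, so some $x_0$ has mean squared error above $\theta^2/100$. \qed

\textbf{Proof of Theorem \ref{thm:stat}.}
Put $\alpha_u=q(1-q)^u$ and $\beta_u=qe^{-qu/2}$. Then $\alpha_ue^{qu/2}\le\beta_u$ and $\sum_u\beta_u\le3$. Unrolling \eqref{stat} gives
\begin{align*}
Z(j)-x_0={}&-\sum_{u+u'<j}\alpha_u\alpha_{u'}P^uDP^{u'}E(j-1-u-u')\\
&+\sum_{u<j}\alpha_uP^uA^\T\xi+R(j),
\end{align*}
where $R(j)$ collects the initial conditions. The contribution of $Z(0)$ carries the factor $(1-q)^j$. That of $\overline X(0)$ consists of $j$ terms, each with the factor $q(1-q)^j$ and one application of $D$. Since $(1-q)^j$ and $jq(1-q)^j$ are both at most $e^{-qj/2}$, we have $\|R(j)\|_F\le Me^{-qj/2}$.

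Let $\delta_{uu'}=\delta((P^u)^\T,P^{u'})$ and $\delta_u=\delta((P^u)^\T,(P^u)^\T)$, and define
\[
\Delta=\sum_{u,u'}\beta_u\beta_{u'}\delta_{uu'},\qquad\Delta'=\sum_u\beta_u\sqrt{1+\delta_u}.
\]
Denote the left side of \eqref{qcond} by $\overline\kappa$. By \eqref{moment} and Minkowski's inequality,
\[
(\E\Delta^L)^{1/L}\le C(\overline\kappa+\overline\kappa^2),\qquad(\E\Delta'^L)^{1/L}\le C(1+\overline\kappa).
\]
So with probability at least $1-e^{-L}$, we have $\Delta\le1/10$ and $\Delta'\le C$. Lemma \ref{lem:thr}, \eqref{delta} and \eqref{rip} give
\begin{align*}
\|E(j)\|_F\le{}&3\sum_{u+u'<j}\alpha_u\alpha_{u'}\delta_{uu'}\|E(j-1-u-u')\|_F\\
&+3\Delta'\|\xi\|_F+3Me^{-qj/2}.
\end{align*}
As $3e^{1/2}\Delta\le1/2$, induction on $j$ yields
\[
\|E(j)\|_F\le6Me^{-qj/2}+6\Delta'\|\xi\|_F .
\]
Finally, if $P$ is $a$-connected, Lemma \ref{lem:spread}(i) gives
\[
\sum_u\beta_u\sqrt{p_u}\le6/\sqrt{\nV}+C(q/a)^{1/4},
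\]
which proves the last assertion. \qed

\end{document}
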